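\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\I}{\mathbf{I}}

\title{Optimal Message--Error Trade-offs for Instance-Specific Summation in the Shuffle Model of Differential Privacy}
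\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private sum estimation, $n$ users hold integers $x_i\in\{0,\dots,U\}$, and one would like the error to depend on the actual data rather than on $U$. Dong, Luo, Fanti, Shi and Yi gave a one-round shuffle protocol with $1+o(1)$ expected messages per user and error $O(\max_i x_i\cdot\log\log U/\eps)$. A trusted curator can replace the maximum by the \emph{width} $w=\max_i x_i-\min_i x_i$, which may be far smaller. In this paper, we determine how much of this gain is available for a given number of messages. For constant $\eps$, inverse-polynomial $\delta$ and $\log U=n^{o(1)}$, we give a one-round protocol with $1+o(1)$ messages in which $\max_i x_i$ is replaced by $w+\max_i x_i/n^{1/2-o(1)}$. The new bound is never asymptotically larger, and it is up to $n^{1/2-o(1)}$ times smaller. For every constant $m$, we achieve $w+\max_i x_i/n^{m-1/2-o(1)}$ with $m+o(1)$ messages, and we prove that on large domains any better exponent requires $m+1-o(1)$ messages. For $m=1$, the $o(1)$ overhead is itself optimal up to polylogarithmic factors.
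\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \emph{shuffle model} of \emph{differential privacy} (DP) \cite{prochlo,csu,efm}, every user turns its input into a few messages, a shuffler removes all information about who sent what, and an untrusted analyzer works with the resulting multiset. For many problems this gives nearly the accuracy of the \emph{central model}, in which a trusted curator sees the data. The price is communication, usually measured by the expected number of messages per user.

We study \emph{sum estimation}. The dataset is $D=(x_1,\dots,x_n)\in\{0,\dots,U\}^n$, and the analyzer wants $\Sum(D)=\sum_i x_i$. Ghazi et al.~\cite{gkmps} obtain the worst-case optimal error $O(U/\eps)$ with $1+o(1)$ messages.\footnote{In Section~\ref{sec:intro}, errors hold with constant probability, $\eps\le 1$ is a constant, and $\delta=n^{-\Theta(1)}$. The theorems give the dependence on all parameters.} Since $U$ is usually a very loose bound, Dong et al.~\cite{dlfsy} asked for an error that depends on $\Max(D)=\max_i x_i$ instead. Their main result \cite[Theorem 5.1]{dlfsy} is a one-round protocol with
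\begin{equation}
\label{eq:prior}
\text{error } O\Big(\Max(D)\cdot\frac{\log\log U}{\eps}\Big)
\quad\text{and}\quad
1+O\Big(\frac{\log U\cdot\log^2 n\cdot\log(1/\delta)}{\eps\sqrt n}\Big)\text{ messages.}
\end{equation}
To our knowledge, this is the best instance-specific guarantee known with $O(1)$ messages per user.

\textbf{Maximum versus Width.~}
The value $\Max(D)$ measures the effect of deleting a user. In the shuffle model, however, $n$ is public and neighboring datasets differ by a replacement. The natural benchmark is then the \emph{width} $w(D)=\max_i x_i-\min_i x_i$, which measures the effect of replacing one value of $D$ by another \cite{hly}. The two are far apart for timestamps, pressure readings, and any other data that is concentrated away from zero. On such data, the protocol of \cite{dlfsy} still adds noise of scale $\Max(D)/\eps$.

In the central model, Dong and Yi~\cite{dy} achieve error $O(w(D)\log\log w(D)/\eps)$ when $n$ is not too small. They find a private median, shift the data by it, and clip the shifted values. Huang et al.~\cite{hly} use the same steps in the shuffle model, with three rounds, polylogarithmically many messages, and a $\polylog(U)$ factor in the error. The difficulty is that each user seems to need the median before it can decide what to send.

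\textbf{Problem Statement.~}
How close to the width can the error of a \emph{one-round} shuffle protocol be with $1+o(1)$ messages per user? How much does each further message help?

\subsection{Our results}

We answer both questions. The right form of the bound is
\[
w(D)+\Max(D)/R,
\]
where the \emph{resolution} $R$ is determined by the communication budget. The guarantee \eqref{eq:prior} corresponds to $R=1$. For $\log U=n^{o(1)}$, we show that the best resolution with $m+o(1)$ messages is $n^{m-1/2\pm o(1)}$.

In our protocol, almost all users just send their rounded input. A few randomly chosen helpers hide these messages among dummies. For every candidate center, the helpers also secret-share a correction that removes the effect of the dummies from the sums around that center. They then destroy shares at random, at rates that depend on their own inputs. With high probability the corrections of at most six centers survive, and one of these centers is close to the bulk of the data. Thus the data selects the center while the messages are being aggregated, and we pay privacy for only a constant number of centers.

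\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\renewcommand\arraystretch{1.35}
\begin{tabular}{c|c|c|c|c}
\hline
\multicolumn{2}{c|}{Result} & Rounds & Error & Expected messages per user\\
\hline\hline
 & \cite{gkmps} & 1 & $O(U)$ & $1+o(1)$\\
Prior work & \cite{hly} & 3 & $w(D)\cdot\polylog(nU)$ & $\polylog(nU)$\\
 & \cite{dlfsy} & 1 & $O(\Max(D)\log\log U)$ & $1+O(\log U\log^3 n/\sqrt n)$\\
\hline
Our & Theorem~\ref{th:main} & 1 & $O(W\log\log W)$, $W=w(D)+\Max(D)/R$ & $1+O(R\log U\log n/\sqrt n)$\\
protocols & Theorem~\ref{th:multi} & 1 & $O\big((w(D)+\Max(D)/n^{m-1/2-o(1)})\log\log U\big)$ & $m+o(1)$\\
\hline
Our lower & Corollary~\ref{co:lower}(a) & 1 & $(w(D)+\Max(D)/R)\,\polylog(n)$ & $\ge 1+R\log U/(\sqrt n\,\polylog(n))$\\
bounds & Corollary~\ref{co:lower}(b) & 1 & $(w(D)+\Max(D)/n^{m-1/2+\Omega(1)})\,\polylog(n)$ & $\ge m+1-o(1)$\\
\hline
\multicolumn{2}{c|}{Central model \cite{dy}} & -- & $O(w(D)\log\log w(D))$ & --\\
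\hline
\end{tabular}}
\caption{Sum estimation for constant $\eps$ and $m$, with $\delta=n^{-\Theta(1)}$, $\log U=n^{o(1)}$ and $1\le R\le\sqrt n/\log U$. The two lower bounds assume $U\ge n^2$ and $U\ge n^{m+1}$, respectively.}
\label{tab:comparison}
\end{table}

\subsubsection{Contributions}

Table~\ref{tab:comparison} compares our three results with earlier work.

\textbf{(1) Sum estimation with almost one message.}
Theorem~\ref{th:main} gives error $O(W\log\log W/\eps)$, where $W=w(D)+\Max(D)/R$. For $\log U\le\sqrt n/\polylog(n)$, it uses $1+O(R\log U\log(1/\delta)/\sqrt n)$ messages. Already for $R=1$, this removes $U$ from the error in \eqref{eq:prior} and a factor $\log^2 n$ from the overhead. For $\log U=n^{o(1)}$ we can take $R=n^{1/2-o(1)}$ and still send $1+o(1)$ messages. The theorem is in fact finer than a width bound: an isolated outlier contributes only a constant times its distance from the other values, without the factor $\log\log W/\eps$.

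\smallskip
\textbf{(2) Finer resolution with more messages.}
Theorem~\ref{th:multi} reaches $R=n^{m-1/2-o(1)}$ with $m+o(1)$ messages. If $U\le n^{m-\Omega(1)}$, the term $\Max(D)/R$ disappears and the error is $O(w(D)\log\log U/\eps)$.

\smallskip
\textbf{(3) Matching lower bounds.}
Section~\ref{sec:lower} shows that the overhead in (1) is optimal up to $\polylog(n)$ factors, and that the exponent in (2) is optimal. In particular, if $U=\Theta(n^a)$ for a non-integer $a>0$, then error $O(w(D)\log\log U/\eps)$ costs exactly $\lceil a\rceil\pm o(1)$ messages. It also follows that the condition $n=\omega(\log^2U)$ of \cite{dlfsy} is necessary up to polylogarithmic factors.

All three results concern the model of \cite[Theorem 5.1]{dlfsy}: the users run the same randomizer with private coins, and privacy is information-theoretic.

\section{Related Work}

Worst-case summation in the shuffle model was introduced in \cite{csu}. With exactly one message the optimal error is of order $Un^{1/6}$ \cite{blanket}. Error $O(U/\eps)$ was obtained from the split-and-mix protocol of Ishai et al.~\cite{ikos} in \cite{bbgn19,bbgn20,gmpv}, and with $1+o(1)$ messages in \cite{gkmps}. Bitansky et al.~\cite{begi} showed that any central mechanism can be realized in the shuffle model. Central accuracy is therefore feasible in principle, and our question is what it costs in messages.

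In the central model, shifting by a private median and then clipping is the method of \cite{hly,dy}. The outlier-sensitive quantity $\Dev_k$ defined below is, after normalization and for $k=1/\eps$, the benchmark of Dick et al.~\cite{dkss}.

We use several ideas from earlier work. Dyadic buckets with a significance threshold come from \cite{dlfsy}. Flooding the shuffler with negative binomial dummies comes from \cite{gkmp,gkmps}, where the dummies cancel one another. Generating discrete Laplace noise in pieces comes from \cite{gx,bbgn19}. Erasing a sum by adding a uniform element is the standard additive encoding of OR \cite{hikr}. Threshold secret sharing is used in \cite{prochlo,star} to reveal only popular values; there, users contribute shares, whereas ours destroy them. Thresholds that grow with the depth in a tree are inspired by PrivTree~\cite{privtree}. Section~\ref{sec:multi} uses the classical device of grids shifted by thirds (see, e.g., \cite{chan}). Our lower bounds combine an anti-concentration argument in the spirit of \cite{bno} with a count of small sub-multisets of the view, as in \cite{csu,bhns,cgkm}.

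\section{Preliminaries}

Logarithms are base $2$, and $U\ge2$ is a power of $2$. Let $\Max(D,i)$ and $\Min(D,i)$ be the $i$th largest and $i$th smallest entries of $D$. For $1\le k\le n/2$, define
\[
\Dev_k(D):=\sum_{i=1}^k\big(\Max(D,i)-\Min(D,i)\big),\qquad\text{so that}\qquad w(D)\le\Dev_k(D)\le k\cdot w(D).
\]
We always take $0<\eps\le1$. In the upper bounds, $0<\delta,\beta\le1/2$, and we assume
\begin{equation}
\label{eq:n}
n\ge C_0\Lambda^4/\eps,\qquad\text{where }\Lambda:=\log\frac{n}{\delta\beta}
\end{equation}
and $C_0$ is a sufficiently large constant. Dividing $\eps,\delta,\beta$ by constants only affects $C_0$.

\subsection{Differential Privacy}

\begin{definition}
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\eps\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one user's input.
\end{definition}

In a one-round shuffle protocol, each user independently applies a randomizer $\cR$ that outputs a finite multiset of bit strings. The analyzer's \emph{view} is the multiset union of $\cR(x_1),\dots,\cR(x_n)$, and this view must be $(\eps,\delta)$-DP.

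We use post-processing and basic adaptive composition, under which the privacy parameters add \cite{dr}. DP is also preserved if each user first rounds its input at random, since neighbors remain neighbors once the rounding coins are fixed. The next lemma follows directly from the definition.

\begin{lemma}[{\cite[Lemma 1.2]{bbgn19}}]
\label{lm:tv}
Suppose that $\mathcal M$ is $(\eps,\delta)$-DP, and that $\mathcal M'(D)$ is within total variation distance $\nu$ of $\mathcal M(D)$ for every $D$. Then $\mathcal M'$ is $(\eps,\delta+(1+e^\eps)\nu)$-DP.
\end{lemma}

\subsection{Tools for Summation in Shuffle-DP}

The negative binomial distribution $\NB(r,p)$ has mass $\binom{j+r-1}{j}(1-p)^rp^j$ at $j\ge0$, and mean $rp/(1-p)$. The sum of independent $\NB(r,p)$ and $\NB(r',p)$ variables is $\NB(r+r',p)$. The difference of two independent $\NB(1,e^{-a})$ variables is discrete Laplace, with mass proportional to $e^{-a|j|}$. Adding such noise independently to the coordinates of an integer query of $\ell_1$-sensitivity $S$ is $(aS,0)$-DP.

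\begin{lemma}[{\cite{gkmp}; see \cite[Theorem 10]{gkmps}}]
\label{lm:nb}
For $\eps,\delta\in(0,1)$, adding $\NB\big(3(1+\log(1/\delta)),e^{-\eps/5}\big)$ noise to a count of sensitivity $1$ is $(\eps,\delta)$-DP.
\end{lemma}

To \emph{split and mix} an element of $\mathbb Z_q$, a user sends uniformly random elements that add up to it, each as a separate message.

\begin{lemma}[{\cite{ikos}; see \cite[Lemma 2.1]{bbgn19}}]
\label{lm:ikos}
Suppose that a fixed set of at most $n$ users split and mix one element of $\mathbb Z_q$ each. With $O(\log(qn/\nu))$ messages per user, any two input vectors with the same sum give views within total variation distance $\nu$.
\end{lemma}

Finally, let $q>T$ be prime. A \emph{Shamir sharing} \cite{shamir} of $\sigma\in\mathbb F_q$ with threshold $r$ consists of the values at $1,\dots,T$ of a uniform polynomial of degree less than $r$ with constant term $\sigma$. Any $r$ of these \emph{pieces} determine $\sigma$. Fewer than $r$ pieces are uniform, whatever $\sigma$ is. A sum of independent sharings is a sharing of the sum. Vectors are shared coordinate by coordinate.

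\section{A Straw-man Protocol}
\label{sec:strawman}

Suppose that all users knew a point $c$ between $\min_ix_i$ and $\max_ix_i$. Since $n$ is public, they could write
\[
\Sum(D)=nc+\sum_i\max(x_i-c,0)-\sum_i\max(c-x_i,0)
\]
and estimate both sums with \cite{dlfsy}. The error would then be proportional to $w(D)$.

To find $c$ up to an additive $\Max(D)/R$, it suffices to consider $O(R\log U)$ candidates. So a first attempt is to run the above protocol for all candidates in parallel. This fails in two ways. Every input affects the sums of every candidate, so the privacy budget must be divided among all of them. Moreover, every user sends a message for every candidate.

We therefore need one message that serves all candidates, together with a way to show the analyzer the results of only a few candidates, chosen according to the data.

\section{Our Protocol}
\label{sec:sum}

We first build a general primitive with these two properties, and then apply it to summation.

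\subsection{Releasing Queries through Gates}

Put $h=\lceil2\log n\rceil$ and $\eta=1/(20h)$. Suppose that user $i$ holds a symbol $y_i$ from a finite alphabet $\cY$. For $P\subseteq\cY$, let $f(P)$ be the fraction of users with $y_i\in P$.

\begin{definition}
A \emph{test} is a pair $(P,\theta)$ with $P\subseteq\cY$ and $\theta\in[0,1]$. A \emph{gate} $g$ consists of one to three tests and a query $\phi_g:\cY\to\mathbb Z^d$ with $\|\phi_g(y)\|_1\le6n$ for all $y$. On a given dataset, a gate is \emph{forced} if $f(P)\le\theta$ for all of its tests, and \emph{eligible} if $f(P)<\theta+\eta$ for all of its tests.

A family $\cG$ of gates is \emph{regular} if $|\cY|,|\cG|,d\le n^2$ and:
\begin{enumerate}
\item[(i)] on every dataset, at most six gates are eligible;
\item[(ii)] for any two symbols, at most $12h$ tests of $\cG$, counted with multiplicity, have a set $P$ containing exactly one of them.
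\end{enumerate}
\end{definition}

The protocol $\mathrm{GateDP}$ releases a noisy value of $\sum_i\phi_g(y_i)$ for all forced gates, and only for eligible ones. It is given in Algorithms~\ref{alg:rand} and~\ref{alg:ana}. For a sufficiently large constant $C_1$, its parameters are
\begin{gather*}
T=\lceil C_1\Lambda/\eta^2\rceil,\qquad \lambda=72hT/\eps,\qquad r(\theta)=\lceil Te^{-1-\theta-\eta/2}\rceil,\\
r_0=3(1+\log(4/\delta)),\qquad p_0=e^{-\eps/30},\qquad p_1=e^{-\eps/(216n)},
\end{gather*}
and $q$ is the smallest prime that is at least $12n^3/\beta$. Thus $T=O(\Lambda^3)$ and $\lambda=O(\Lambda^4/\eps)$, and \eqref{eq:n} gives $T\le\lambda\le n$.

\begin{algorithm}[t]
\KwIn{$y_i\in\cY$}
Send $y_i$\;
With probability $\lambda/n$ become a \emph{helper}; otherwise stop\;
For each $y\in\cY$, draw $b_{i,y}\sim\NB(2r_0/\lambda,p_0)$ and send $b_{i,y}$ copies of $y$\;
\For{each gate $g\in\cG$}{
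 Draw $z_{i,g}\in\mathbb Z^d$, each coordinate being the difference of two $\NB(2/\lambda,p_1)$ variables\;
 $\sigma_{i,g}\gets z_{i,g}-\sum_y b_{i,y}\phi_g(y) \bmod q$\;
 Write $\sigma_{i,g}$ as a uniformly random sum of parts in $\mathbb F_q^d$, one for each test of $g$\;
 \For{each test $(P,\theta)$ of $g$}{
  Shamir-share its part into $T$ pieces with threshold $r(\theta)$, and append a \emph{flag} $0$ to each piece\;
  \emph{Veto} each piece with probability $1-\exp\big(-(1+\I(y_i\in P))/\lambda\big)$, that is, replace it by a uniform vector in $\mathbb F_q^{d+1}$\;
  Split and mix every coordinate of every piece, tagging the messages with the gate, test, piece and coordinate\;
 }
}
\caption{Randomizer of $\mathrm{GateDP}$. All random choices are independent.}
\label{alg:rand}
\end{algorithm}

\begin{algorithm}[t]
For each $y\in\cY$, let $\hat n_y$ be the number of copies of $y$ received\;
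Add up the messages of each tag, obtaining the summed pieces\;
\For{each gate $g$ in which every test $(P,\theta)$ has at least $r(\theta)$ summed pieces with flag $0$}{
 Interpolate the part of each test from $r(\theta)$ such pieces, and let $\sigma_g$ be the sum of the parts\;
 Answer $g$ with $\sigma_g+\sum_y\hat n_y\phi_g(y) \bmod q$, represented in $(-q/2,q/2)^d$\;
}
\caption{Analyzer of $\mathrm{GateDP}$.}
\label{alg:ana}
\end{algorithm}

\begin{lemma}
\label{lm:gate}
Let $\cG$ be regular, and put $\kappa_j=864\ln(400j^2/\beta)/\eps$. Then $\mathrm{GateDP}$ has the following properties.
\begin{enumerate}
\item The view is $(\eps,\delta)$-DP.
\item With probability at least $1-\beta$, all forced gates are answered, all answered gates are eligible, and the answer to each such gate $g$ differs from $\sum_i\phi_g(y_i)$ by at most $n\kappa_j$ in coordinate $j$, for all $j\le d$.
\item A user sends $1+O\big((|\cY|\log(1/\delta)+|\cG|\,d\,\Lambda^8)/(\eps n)\big)$ messages in expectation, of $O(\log(n/\beta))$ bits each.
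\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\delta\beta/16$, and let $\cH$ be the set of helpers. A piece \emph{survives} if no helper vetoes it. A test $(P,\theta)$ \emph{passes} if at least $r(\theta)$ of its pieces survive. A gate is \emph{open} if all its tests pass. Write $z_g=\sum_{i\in\cH}z_{i,g}$ and $\sigma_g=\sum_{i\in\cH}\sigma_{i,g}$. The dummies cancel in the identity
\begin{equation}
\label{eq:cancel}
A_g:=\sum_{i=1}^n\phi_g(y_i)+z_g\equiv\sigma_g+\sum_y\hat n_y\phi_g(y)\pmod q.
\end{equation}

We first show that on every dataset, with probability at least $1-\gamma$,
\begin{equation}
\label{eq:good}
\lambda/2\le|\cH|\le2\lambda,\quad\text{all forced gates are open,}\quad\text{and all open gates are eligible.}
\end{equation}
The first condition fails with probability $2e^{-\Omega(\lambda)}$. Now fix a test $(P,\theta)$. Given $\cH$, its pieces survive independently with probability $e^{-X}$, where
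\[
X=\frac1\lambda\sum_{i\in\cH}\big(1+\I(y_i\in P)\big).
\]
This is a sum of $n$ independent terms in $[0,2/\lambda]$, with mean $1+f(P)$ and variance at most $4/\lambda$. By Bernstein's inequality, $|X-1-f(P)|\le\eta/4$ except with probability $2e^{-\Omega(\lambda\eta^2)}$. In that case,
\[
f(P)\le\theta\ \Rightarrow\ e^{-X}\ge e^{-1-\theta-\eta/2}+\tfrac{\eta}{100},
\qquad
f(P)\ge\theta+\eta\ \Rightarrow\ e^{-X}\le e^{-1-\theta-\eta/2}-\tfrac{\eta}{100}.
\]
By Hoeffding's inequality, the test passes in the first case and fails in the second, except with probability $e^{-\Omega(T\eta^2)}$. Since $\lambda\eta^2\ge T\eta^2\ge C_1\Lambda$, a union bound over the at most $3n^2$ tests proves \eqref{eq:good}.

\emph{Privacy.} Consider the following ideal mechanism. It draws and outputs $\cH$, whose law does not depend on the data, and it aborts if $|\cH|<\lambda/2$. Otherwise it outputs three objects, which use independent randomness given $\cH$.
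\begin{enumerate}
\item[(a)] \emph{The set of surviving pieces.} By (ii), changing one input affects at most $12hT$ independent survival bits, and it changes the corresponding $X$ by at most $1/\lambda$. For $X\ge1/2$, both $\ln e^{-X}$ and $\ln(1-e^{-X})$ are $2$-Lipschitz. So this output is DP with parameter $24hT/\lambda=\eps/3$.
\item[(b)] \emph{The counts $\hat n_y$.} The noise in each count is $\NB(r_0,p_0)$ plus an independent term, and at most two true counts change, by one each. By Lemma~\ref{lm:nb} with $(\eps/6,\delta/4)$, this output is $(\eps/3,\delta/2)$-DP.
\item[(c)] \emph{The vectors $A_g$ of the open gates}, unless more than six gates are open, in which case the mechanism aborts. The open gates are determined by (a). Their queries have total $\ell_1$-sensitivity at most $72n$. The noise in each coordinate is discrete Laplace with $a=\eps/(216n)$, plus an independent term. So this output is $(\eps/3,0)$-DP.
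\end{enumerate}
By composition, the ideal mechanism is $(\eps,\delta/2)$-DP.

We now simulate the real view from a non-aborted ideal output. The untagged messages are given by (b). For the summed pieces, condition on $\cH$, on the set of surviving pieces, and on all $b_{i,y}$ and $z_{i,g}$. A summed piece that does not survive is uniform and independent of the others. The surviving pieces of $g$ have flag $0$, and they are distributed as in a single fresh splitting and sharing of $\sigma_g$, independently for different gates.

If $g$ is open, the simulator computes $\sigma_g$ from \eqref{eq:cancel} and samples these pieces. If $g$ is not open, one of its tests has fewer than $r(\theta)$ surviving pieces. Those pieces are uniform and independent of all the parts, and the parts of the remaining tests are jointly uniform. Hence the law of the surviving pieces of $g$ does not depend on $\sigma_g$, and the simulator may use $\sigma_g=0$. The summed pieces are thus simulated exactly.

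Finally, the simulator runs split-and-mix with one helper holding the sums and all other helpers holding zero. There are at most $6n^5$ tags, and we use Lemma~\ref{lm:ikos} with $\nu=\gamma/(6n^5)$. By (i) and \eqref{eq:good}, an abort has probability at most $\gamma$. So the simulated and real views are within distance $2\gamma$. Lemma~\ref{lm:tv} gives the claim, because $\delta/2+2(1+e)\gamma\le\delta$.

\emph{Utility.} There are at most $3n^3$ summed pieces, and one that does not survive has flag $0$ with probability $1/q$. So, except with probability $\beta/4$, the analyzer answers exactly the open gates and obtains $A_g\bmod q$ for each of them.

If $|\cH|\le2\lambda$, each coordinate of $z_g$ is the difference of two nonnegative variables, each stochastically dominated by a sum of four $\NB(1,p_1)$ variables. Since $\Pr[\NB(1,p_1)\ge u]\le p_1^u$, coordinate $j$ exceeds $n\kappa_j$ in absolute value with probability at most $8p_1^{n\kappa_j/4}=\beta/(50j^2)$. The sum of this over all $j$ and the at most six eligible gates is less than $\beta/4$. When no such coordinate is too large, \eqref{eq:n} gives $\|A_g\|_\infty\le6n^2+n\kappa_d<q/2$, so $A_g$ is recovered exactly. The total failure probability is at most $\gamma+\beta/2\le\beta$.

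\emph{Communication.} A helper sends $O(|\cY|\log(1/\delta)/(\eps\lambda))$ dummies in expectation, and $O(|\cG|Td\Lambda)$ tagged messages. Multiplying by $\lambda/n$ gives the bound. A message consists of a symbol, or of a tag and an element of $\mathbb F_q$.
\end{proof}

\subsection{Finding a Center with Two Gates}
\label{sec:center}

Fix a public function $v:\cY\to\{0,\dots,U\}$ and a set $\cC\subseteq\{0,\dots,U\}$ of candidate centers, with $0\in\cC$. We want the sum of $V=(v(y_1),\dots,v(y_n))$. We identify a set of integers with its preimage under $v$.

\textbf{Tests.~}
The points of $\cC$ cut $[0,U+1)$ into $|\cC|$ half-open intervals. Take these as the leaves of a balanced binary tree, in which each internal node is the union of its two children. Let $\theta_t=0.6+2\eta t$. Every node $J$, at depth $t$, gets a gate with the tests
\[
(\text{complement of }J,\ 1-\theta_t)\qquad\text{and}\qquad(J',\ \theta_{t+1})\ \text{ for each child }J'\text{ of }J.
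\]
So the gate asks that $J$ be heavy and that its children be light. With a single threshold for all depths, a long path of nodes could be borderline. The increasing thresholds prevent this.

\textbf{Queries.~}
Each gate has three \emph{pivots}. For an internal node with children $[c,c')$ and $[c',c'')$, they are $c,c',c''$. For a leaf, all three are its left endpoint. Around a pivot $c$, define the \emph{buckets}
\[
I_{s,\ell}=\{x:2^{\ell-1}<s(x-c)\le2^\ell\},\qquad s\in\{-1,+1\},\quad 0\le\ell\le\log U+1.
\]
Let $x=v(y)$. For each pivot $c$, the query $\phi_g(y)$ has a \emph{rank coordinate} $n\cdot\I(x<c)$, and one coordinate $\lceil n|x-c|/2^\ell\rceil\cdot\I(x\in I_{s,\ell})$ per bucket. Hence $\|\phi_g(y)\|_1\le6n$ and $d=6\log U+15$. We list the three rank coordinates first and the others by increasing $\ell$, so that those of level $\ell$ have index at most $6\ell+9$. Put
\[
k_\ell=\lceil1+\kappa_{6\ell+9}\rceil,\qquad k(W)=k_{\lceil\log(W+1)\rceil}=\Theta\big(\log(\log(W+2)/\beta)/\eps\big).
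\]

\textbf{Estimator.~}
The analyzer takes any answered gate of the tree and divides its answer by $n$. (If there is none, it outputs $0$.) It picks the pivot $c$ whose rank coordinate is then closest to $1/2$. With $\tilde a_{s,\ell}$ denoting the bucket coordinates of this pivot, it outputs
\begin{equation}
\label{eq:est}
nc+\sum_{s,\ell}s\,2^\ell\,\tilde a_{s,\ell}\cdot\I(\tilde a_{s,\ell}>2k_\ell).
\end{equation}

We call this protocol $\mathrm{CenterDP}$. For use in Section~\ref{sec:multi}, we allow up to three pairs $(v,\cC)$ on the same alphabet, and run $\mathrm{GateDP}$ once on the union of their gates.

\begin{lemma}
\label{lm:center}
Suppose that $|\cY|$, $\log U$ and each $|\cC|$ are at most $n^2/30$. Then the gates of $\mathrm{CenterDP}$ form a regular family. Moreover, with probability at least $1-\beta$, the following holds for each pair $(v,\cC)$. If every entry of $V$ lies in $[c,c+\Delta]$ for some $c\in\cC$, and $w(V)+\Delta\le W\le4U$, then \eqref{eq:est} differs from $\Sum(V)$ by at most
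\[
12\big(\Dev_k(V)+k\Delta\big),\qquad\text{where }k=k(W).
\]
\end{lemma}

\begin{proof}
\emph{Regularity.} The size conditions are immediate, and each tree has depth at most $h$. An eligible node $J$ at depth $t$ has $f(J)>\theta_t-\eta>1/2$. So any two eligible nodes of a tree intersect, and are therefore nested. If $J''$ is a descendant of this $J$ at depth $t''\ge t+2$, then it lies inside a child of $J$, and
\[
f(J'')<\theta_{t+1}+\eta=\theta_{t+2}-\eta\le\theta_{t''}-\eta.
\]
Thus $J''$ is not eligible, and each tree has at most two eligible gates. Next, at most $2h$ nodes of a tree contain exactly one of two given symbols, and each node occurs in at most two tests. Summing over the trees gives (i) and (ii).

From now on, assume the event of Lemma~\ref{lm:gate}(2). By \eqref{eq:n}, we have $\kappa_3\le n/100$ and $k\le n/10$.

\emph{The pivot.} The root satisfies $f(J)\ge\theta_{\mathrm{depth}(J)}$, and a deepest node with this property is forced. So some gate of the tree is answered, and the node $J$ used by the analyzer is eligible. We claim that the chosen pivot satisfies
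\begin{equation}
\label{eq:pivot}
\Min(V,k)-\Delta\le c\le\Max(V,k).
\end{equation}
If $J$ is a leaf, more than half of the entries lie in $[c,c+\Delta]$, which gives \eqref{eq:pivot}. Otherwise, the three pivots cut the line into four regions. The outer two hold less than half of the entries each. The inner two hold a fraction less than $\theta_h+\eta\le3/4$ each. Hence the fraction of entries below one of the pivots is in $[1/8,7/8]$. The rank coordinates estimate these fractions to within $1/100$, so the fraction below the chosen pivot is in $[0.1,0.9]$. This again gives \eqref{eq:pivot}.

\emph{The error.} Let $n_{s,\ell}$ be the number of entries $x$ of $V$ in $I_{s,\ell}$, and let $a_{s,\ell}\le n_{s,\ell}$ be the sum of $|x-c|/2^\ell$ over these entries. Then $\Sum(V)=nc+\sum_{s,\ell}s2^\ell a_{s,\ell}$. The ceilings in the query contribute at most $1$ after division by $n$, so $|\tilde a_{s,\ell}-a_{s,\ell}|\le k_\ell$.

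A bucket that is kept in \eqref{eq:est} has $a_{s,\ell}>k_\ell$ and contributes error at most $2^\ell k_\ell$. A bucket that is dropped has $a_{s,\ell}\le3k_\ell$ and contributes error $2^\ell a_{s,\ell}$. Either way, the contribution is at most $3\cdot2^\ell\min(n_{s,\ell},k_\ell)$. By \eqref{eq:pivot}, all entries are within $w(V)+\Delta\le W$ of $c$, so $k_\ell\le k$ for every nonempty bucket. The total error is therefore at most
\begin{equation}
\label{eq:buckets}
3\sum_{s,\ell}2^\ell\min(n_{s,\ell},k).
\end{equation}
For $u\in(2^{\ell-2},2^{\ell-1}]$, at least $n_{+1,\ell}$ entries exceed $c+u$. Using \eqref{eq:pivot}, we get
\[
\sum_\ell2^{\ell-2}\min(n_{+1,\ell},k)\le\int_0^\infty\min\big(k,|\{i:v(y_i)>c+u\}|\big)\,du=\sum_{i\le k}\big(\Max(V,i)-c\big).
\]
In the same way,
\[
\sum_\ell2^{\ell-2}\min(n_{-1,\ell},k)\le\sum_{i\le k}\max\big(c-\Min(V,i),0\big)\le\sum_{i\le k}\big(c+\Delta-\Min(V,i)\big).
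\]
Adding the two bounds shows that \eqref{eq:buckets} is at most $12(\Dev_k(V)+k\Delta)$.
\end{proof}

\subsection{Rounding to a Small Alphabet}
\label{sec:round}

It remains to choose $\cY$ and $\cC$. For a power of two $K$, let $G_K$ consist of $0$ and all $x\in\{1,\dots,U\}$ that are integer multiples of $2^{\lfloor\log x\rfloor}/K$. These are floating-point numbers with $1+\log K$ significant bits. We have $|G_K|\le K\log U+2$, and $G_R\subseteq G_K$ for $R\le K$. An integer $x\notin G_K$ lies between two consecutive points of $G_K$ that are at most $\lfloor x/K\rfloor$ apart. To \emph{round} $x$ to $G_K$, we pick one of these two points at random so that the expectation is $x$. Points of $G_K$ are left unchanged.

Our final protocol $\mathrm{WidthSumDP}$ takes a power of two $R$. Let $K$ be the smallest power of two with $K\ge R\max(1,\eps\sqrt n)$. Each user rounds $x_i$ to $y_i\in G_K$. We then run $\mathrm{CenterDP}$ with $\cY=G_K$, $v(y)=y$, $\cC=G_R$, and failure probability $\beta/2$.

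\begin{theorem}
\label{th:main}
Assume \eqref{eq:n}, and let $R\ge1$ be a power of two with $R\log U\le n$. For $D\in\{0,\dots,U\}^n$, put $E=\lfloor\Max(D)/R\rfloor$ and $W=w(D)+3E$. The one-round protocol $\mathrm{WidthSumDP}$ has the following properties.
\begin{enumerate}
\item The view is $(\eps,\delta)$-DP.
\item For an integer $k=\Theta\big(\log(\log(W+2)/\beta)/\eps\big)$, with probability at least $1-\beta$ the error is at most
\[
12\,\Dev_k(D)+37kE=O\bigg(\Big(w(D)+\frac{\Max(D)}R\Big)\cdot\frac1\eps\log\frac{\log(W+2)}\beta\bigg).
\]
\item Messages have $O(\log(n/\beta))$ bits, and the expected number sent by a user is
\[
1+O\bigg(\frac{R\log U\cdot\log(1/\delta)}{\sqrt n}+\frac{R\log^2U\cdot\Lambda^8}{\eps n}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $|G_R|\le|G_K|\le2n^{3/2}+2\le n^2/30$, so Lemma~\ref{lm:center} applies. Privacy follows from Lemma~\ref{lm:gate}, since rounding is done separately by each user.

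For utility, let $V=(y_1,\dots,y_n)$ and $k=k(W)$. Either $y_i=x_i\in G_R$, or both $x_i$ and $y_i$ lie between the same two consecutive points of $G_R$, which are at most $E$ apart. So we may take $\Delta=E$, and $|y_i-x_i|\le E$. Every order statistic then moves by at most $E$, which gives
\[
w(V)+\Delta\le W\le4U\qquad\text{and}\qquad\Dev_k(V)\le\Dev_k(D)+2kE.
\]
By Lemma~\ref{lm:center}, with probability at least $1-\beta/2$ the output is within $12\,\Dev_k(D)+36kE$ of $\Sum(V)$.

If $E=0$, then $V=D$. Otherwise, the differences $y_i-x_i$ are independent and have mean zero. Each lies in an interval of length at most $\lfloor\Max(D)/K\rfloor\le ER/K\le E/(\eps\sqrt n)$. Hoeffding's inequality gives
\[
\Pr\big[|\Sum(V)-\Sum(D)|>kE\big]\le2e^{-2k^2\eps^2}\le\beta/2.
\]

For communication, substitute $|\cY|=O(R(1+\eps\sqrt n)\log U)$, $|\cG|=O(R\log U)$ and $d=O(\log U)$ into Lemma~\ref{lm:gate}(3).
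\end{proof}

\noindent\textbf{Remark:} If $\log U\le\eps\sqrt n/\Lambda^8$, the first term of the overhead dominates. The overhead is then at most of the order in \eqref{eq:prior} for all $R\le\log^2n/\eps$, and it is $o(1)$ for all $R=o\big(\sqrt n/(\log U\log(1/\delta))\big)$. If $R\ge k$, the term $kE$ is at most $\Max(D)$.

\section{Finer Resolution with More Messages}
\label{sec:multi}

The overhead of $\mathrm{GateDP}$ is small only if the alphabet has fewer than $n$ symbols. To go further, we split each input into $m$ digits and sum each digit with $\mathrm{CenterDP}$. Carries are an obstacle: $0999$ and $1000$ are close, but their digits are not. We therefore use three shifted digit systems, of which at most one can suffer a long carry, and take the median of the three estimates. One message carries a digit of all three systems.

In this section $m\ge1$ is a fixed integer, and constants (including $C_0$) may depend on it.

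\subsection{Three Digit Systems}

Let $R\in[1,\infty]$. Let $K\ge4$ be the smallest power of $4$ with $M:=K^m\ge\min(U,R\sqrt n)$. Then $M\le4^mU$. List $G_M$ in increasing order as $\psi(0)=0,\psi(1),\dots$, and put $\psi(z)=z$ for $z<0$. We call $z$ the \emph{rank} of $\psi(z)$. The ranks of $G_M$ fall into at most $\log U+1$ \emph{blocks} $[bM,(b+1)M)$. The step $\psi(z+1)-\psi(z)$ equals $1$ for $z<M$, and equals $2^{b-1}$ in block $b\ge1$.

For $s\in\{0,1,2\}$ and $0\le t<m$, call an integer an \emph{$(s,t)$-boundary} if it is congruent to $s(K^t-1)/3$ modulo $K^t$. Since $K\equiv1\pmod3$, every $(s,t+1)$-boundary is an $(s,t)$-boundary. For $t\ge1$, boundaries with the same $t$ and different $s$ are at least $(K^t-1)/3\ge K^t/4$ apart.

Let $\pi_t^s(z)$ be the largest $(s,t)$-boundary that is at most $z$, so that $\pi_0^s(z)=z$. Define the \emph{digits}
\[
v_t^s(z)=\psi(\pi_t^s(z))-\psi(\pi_{t+1}^s(z))\quad(t<m-1),\qquad v_{m-1}^s(z)=\psi(\pi_{m-1}^s(z))+M.
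\]
They lie in $[0,U+M]$, and $\sum_tv_t^s(z)=\psi(z)+M$ for each $s$.

\begin{lemma}
\label{lm:digits}
\begin{enumerate}
\item For each $t$, the triple $(v_t^0(z),v_t^1(z),v_t^2(z))$ takes at most $(6K+1)(\log U+1)$ values as $z$ ranges over the ranks of $G_M$.
\item Let $Y\in G_M^n$, and let $V_t^s$ be the dataset of the digits $v_t^s$ of its entries. For at least two values of $s$, we have $\sum_tw(V_t^s)\le20\,w(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, the triples at $z-1$ and $z$ can differ only if $z$ is an $(s,t)$-boundary for some $s$. If $t=m-1$, a block contains at most $3K$ such points. Suppose that $t<m-1$. Beyond the first $K^{t+1}$ ranks of a block, both $\pi_t^s(z)$ and $\pi_{t+1}^s(z)$ stay in the block, where $\psi$ is affine. The triple is therefore periodic there, with period $K^{t+1}$. So every triple of the block occurs among its first $2K^{t+1}$ ranks, which include at most $6K$ such points.

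For the second claim, let $z_-$ and $z_+$ be the smallest and largest ranks in $Y$, and put $\omega=z_+-z_-$. Let $\tau$ be the largest $t\le m-1$ such that $t=0$ or $K^t\le4\omega$. Call $s$ \emph{good} if $\pi_t^s$ is constant on $[z_-,z_+]$ for all $\tau<t<m$. If $\tau=m-1$, every $s$ is good. Otherwise $\omega<K^{\tau+1}/4$, so $[z_-,z_+]$ contains an $(s,\tau+1)$-boundary for at most one $s$, and the other two are good.

Fix a good $s$. The digits with $t>\tau$ have width zero, and digit $\tau$ equals $\psi(\pi_\tau^s(z))$ plus a constant. If $\tau=0$, the total width is $w(Y)$. If $\tau\ge1$, let $\chi=\psi(z_+)-\psi(z_+-1)$, which is the largest step below $z_+$. The last $K^\tau/4\le\min(\omega,M)$ steps below $z_+$ are each at least $\chi/2$, so $\chi K^\tau\le8w(Y)$. Digit $\tau$ has width at most $w(Y)+\chi K^\tau$, and digit $t<\tau$ lies in $[0,\chi K^{t+1}]$. The total width is at most $w(Y)+\frac73\chi K^\tau\le20\,w(Y)$.
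\end{proof}

\subsection{Extending $\mathrm{WidthSumDP}$ to $m$ Messages}

In the protocol $\mathrm{MultiSumDP}$, each user rounds its input to $G_M$. For each $t<m$, we run a separately tagged instance of $\mathrm{CenterDP}$ with parameters $(\eps/m,\delta/m,\beta/(2m))$ and domain bound $4^{m+1}U$. A user's symbol is its triple of $t$th digits. The three functions are the entries of the triple, and the candidate centers of a function are $0$ and all of its possible values. For each $s$, the analyzer adds the $m$ estimates of system $s$ and subtracts $nM$. It outputs the median of the three results.

\begin{theorem}
\label{th:multi}
Fix $m\ge1$, let $R\in[1,\infty]$, and assume \eqref{eq:n} and $K\log U\le n$. On every $D\in\{0,\dots,U\}^n$, the one-round protocol $\mathrm{MultiSumDP}$ has the following properties.
\begin{enumerate}
\item The view is $(\eps,\delta)$-DP.
\item With probability at least $1-\beta$, the error is
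\[
O\Big(\big(w(D)+\Max(D)/R\big)\cdot\log(\log U/\beta)/\eps\Big).
\]
\item Messages have $O(\log(n/\beta))$ bits, and the expected number sent by a user is
\[
m+O\Big(\min(U,R\sqrt n)^{1/m}\cdot\log^2U\cdot\Lambda^8/(\eps n)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:digits}(1), all alphabets and center sets have size $O(K\log U)=O(n)$, so Lemma~\ref{lm:center} applies. Privacy follows by composing the $m$ instances.

For utility, let $Y$ be the rounded dataset. Apply Lemma~\ref{lm:center} with $\Delta=0$ and $W=4^{m+1}U$, so that $k=\Theta(\log(\log U/\beta)/\eps)$. With probability at least $1-\beta/2$, every $\Sum(V_t^s)$ is estimated to within $12k\,w(V_t^s)$. By Lemma~\ref{lm:digits}(2), two of the three results are then within $240k\,w(Y)$ of $\Sum(Y)$, and hence so is the median.

If $M\ge U$, then $Y=D$. Otherwise each value is rounded within an interval of length at most $\Max(D)/(R\sqrt n)$. Then $w(Y)\le w(D)+2\Max(D)/R$. By Hoeffding's inequality, $|\Sum(Y)-\Sum(D)|\le k\Max(D)/R$ with probability at least $1-\beta/2$.

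For communication, use Lemma~\ref{lm:gate}(3) with $|\cY|,|\cG|=O(K\log U)$ and $d=O(\log U)$, noting that $K\le4\min(U,R\sqrt n)^{1/m}$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

For $\rho\ge1$ and $R\in[1,\infty]$, call a one-round shuffle protocol \emph{$(\rho,R)$-accurate} if on every $D$ its error is at most $\rho\,(w(D)+\Max(D)/R)$ with probability at least $2/3$. Its message complexity is $\bar m=\max_x\mathsf E|\cR(x)|$. We place no limit on the length of a message or on the worst-case number of messages.

The proof has two steps. Accuracy forces the messages of a single user to identify its input within a large set. Privacy then forces the other users to imitate a constant fraction of the inputs in that set.

\subsection{Accurate Randomizers Can Be Decoded}

For a distribution $\mu$, let $\cR(\mu)$ denote the output of $\cR$ on an input drawn from $\mu$.

\begin{lemma}
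\label{lm:test}
Consider a $(\rho,R)$-accurate protocol. Let $\mu_0,\mu_1$ be distributions on $\{a,\dots,b\}$ such that every value of $\mu_1$ exceeds every value of $\mu_0$ by at least $\Gamma>0$. Put $\alpha=\rho(b-a+b/R)$. Then there is a set $\cT$ of multisets with
\[
\Pr[\cR(\mu_1)\in\cT]+\Pr[\cR(\mu_0)\notin\cT]\le\frac{72\alpha^2}{\Gamma^2n}.
\]
\end{lemma}

\begin{proof}
The minimum $\xi$ of the left side is one minus the total variation distance between $\cR(\mu_0)$ and $\cR(\mu_1)$. So there is a coupling $(x^0,Z^0,x^1,Z^1)$ in which $x^j\sim\mu_j$, the law of $Z^j$ given $x^j$ is that of $\cR(x^j)$, and $\Pr[Z^0=Z^1]=\xi$. Give each user $i$ an independent copy of this coupling and a fair bit $j_i$. Let its input be $x_i^{j_i}$ and its messages be $Z_i^{j_i}$. This is an execution of the protocol on a random dataset in $\{a,\dots,b\}^n$, so the error is at most $\alpha$ with probability at least $2/3$.

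Let $F=\{i:Z_i^0=Z_i^1\}$. Condition on all randomness except the bits of the users in $F$. The output is now fixed, while the true sum is a constant plus $\sum_{i\in F}j_i(x_i^1-x_i^0)$. All these coefficients are at least $\Gamma$. As in \cite{erdos}, the bit vectors whose sums fall in a half-open interval of length $\Gamma$ form an antichain. By Sperner's theorem, they have probability at most $|F|^{-1/2}$. Since $\alpha\ge\Gamma$, a closed interval of length $2\alpha$ is covered by at most $3\alpha/\Gamma$ such intervals. So the conditional probability of success is at most $3\alpha/(\Gamma\sqrt{|F|})$.

Suppose that $\xi n>72\alpha^2/\Gamma^2$. By Chebyshev's inequality, $|F|\ge\xi n/2$ except with probability $4/(\xi n)\le1/18$. The probability of success is then at most $1/18+1/2<2/3$, a contradiction.
\end{proof}

\begin{lemma}
\label{lm:decode}
Consider a $(\rho,R)$-accurate protocol, and let $B$ be a power of two with $4\le B\le U/4$. There are a set $X\subseteq\{0,\dots,3U/8\}$ with
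\[
|X|\ge N:=\frac{B\log(U/B)}{8\log B}
\]
and a function $\mathrm{Dec}$ from multisets to $X$ such that, for uniform $x\in X$,
\[
\Pr[\mathrm{Dec}(\cR(x))\ne x]=O\big(\rho^2(\log U+\log^3B+B^2/R^2)/n\big).
\]
\end{lemma}

\begin{proof}
Let $H\ge1$ be the largest integer with $H2^H\le B/2$. Then $H+1\le\log B$, and maximality gives $2^H\ge B/(4\log B)$. For $\log B\le j\le\log U-2$, define
\[
X_j=\Big\{2^j+\frac{2^j}B\sum_{t=0}^{H-1}a_t(t+2)2^t\ :\ a\in\{0,1\}^H\Big\},
\]
and let $X$ be the union of these sets. We use the identity $\sum_{t'<t}(t'+2)2^{t'}=t2^t$. It shows that $X_j$ consists of $2^H$ distinct integers in $[2^j,\frac32\cdot2^j]$. There are at least $\frac12\log(U/B)$ values of $j$, so $|X|\ge N$.

The decoder applies a sequence of tests to the given multiset. Each test is obtained from Lemma~\ref{lm:test} for the uniform distributions on two subsets of $X$.

It first finds $j$ by scanning downwards, testing $X_j$ against $\bigcup_{j'<j}X_{j'}$. Here $\Gamma=2^{j-2}$ and $\alpha\le3\rho2^j$. So each of these at most $\log U$ tests has error $O(\rho^2/n)$.

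It then finds $a_{H-1},\dots,a_0$ in this order. Fix $j$ and the bits above position $t$, and write $u=2^j/B$. The remaining points lie in an interval of length $(t+1)2^{t+1}u$. Those with $a_t=1$ exceed those with $a_t=0$ by at least $\Gamma=2^{t+1}u$. Hence $\alpha/\Gamma\le\rho\,(t+1+B/(2^tR))$, and the test for $a_t$ has error $O\big(\rho^2((t+1)^2+B^2/(4^tR^2))/n\big)$.

The decoder fails only if some test errs whose two subsets together contain $x$. Conditioned on lying in either subset, $x$ is uniform in it, so the above error bounds apply. For a fixed $t$, the different tests for $a_t$ involve disjoint parts of $X$. A union bound over the scanning tests and over $t$ finishes the proof.
\end{proof}

\subsection{Message Complexity}

\begin{theorem}
\label{th:lower}
For every integer $m\ge1$ and every $\zeta\in(0,1)$, there is $c_0>0$ with the following property. Consider a $(\rho,R)$-accurate protocol whose view is $(1,c_0)$-DP. Let $B$ and $N$ be as in Lemma~\ref{lm:decode}, and suppose that $\rho^2(\log U+\log^3B+B^2/R^2)\le c_0n$.
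\begin{enumerate}
\item If $N\ge n^m/c_0$, then $\bar m>m+1-\zeta$.
\item If $N\ge\rho^2/c_0$, then $\bar m\ge1+\min\{1/2,\ N/(50n)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $X$ and $\mathrm{Dec}$ from Lemma~\ref{lm:decode}, and let $x$ be uniform in $X$. The decoding error is $O(c_0)$. We take $c_0$ small enough for all the inequalities below.

For the first claim, suppose that $\bar m\le m+1-\zeta$, and put $p=\zeta/(m+1)$. By Markov's inequality, $|\cR(x)|\le m$ with probability at least $p$. Let $\mathcal E_x$ be the event that the view contains a sub-multiset of at most $m$ messages that decodes to $x$. On the dataset $(x,0,\dots,0)$, this event has probability at least $3p/4$, on average over $x$. By privacy, its average probability on $(0,\dots,0)$ is at least $(3p/4-c_0)/e\ge p/6$.

On $(0,\dots,0)$, the view is independent of $x$. Except with probability $p/12$, it has at most $Q=12(m+1)n/p$ messages. It then has at most $(Q+1)^m$ sub-multisets of size at most $m$. Therefore
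\[
\frac p6\le\frac p{12}+\frac{(Q+1)^m}{|X|}.
\]
So $N\le12(Q+1)^m/p$, which is less than $n^m/c_0$ for small $c_0$.

For the second claim, we may assume that $\bar m\le3/2$. We apply Lemma~\ref{lm:test} twice, both times with $\alpha/\Gamma\le16\rho$, and we write $\xi=72(16\rho)^2/n=O(c_0)$. First apply it to the point masses at $U/2$ and $U$. The empty multiset lies on one side of the test, so some $y\in\{U/2,U\}$ has $\Pr[\cR(y)=\emptyset]\le\xi$. Then apply it to the uniform distribution on $X$ and the point mass at $y$. This gives a set $\cT$ with $\Pr[\cR(y)\in\cT]\le\xi$ and $\Pr[\cR(x)\notin\cT]\le\xi$.

Call a message $z$ \emph{marked} if $\{z\}\in\cT$. Now let $\mathcal E_x$ be the event that the view contains a marked message $z$ with $\mathrm{Dec}(\{z\})=x$. By Markov's inequality, $|\cR(x)|\le1$ with probability at least $1/4$. The empty multiset decodes correctly for only one $x$. So on $(x,y,\dots,y)$, the average probability of $\mathcal E_x$ is at least
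\[
1/4-1/|X|-\xi-O(c_0)\ge1/5.
\]
By privacy, it is at least $(1/5-c_0)/e\ge1/20$ on $(y,\dots,y)$. Different values of $x$ need different messages. So the view on $(y,\dots,y)$ contains at least $N/20$ marked messages in expectation.

On the other hand, a user holding $y$ sends at most $\I(\cR(y)\in\cT)+2\max(|\cR(y)|-1,0)$ marked messages. Also,
\[
\mathsf E\max(|\cR(y)|-1,0)=\mathsf E|\cR(y)|-1+\Pr[\cR(y)=\emptyset]\le\bar m-1+\xi.
\]
Hence $N/(20n)\le2(\bar m-1)+3\xi$. Since $\rho^2\le c_0N$, we have $\xi=O(c_0N/n)$, and so $\bar m-1\ge N/(50n)$.
\end{proof}

\begin{corollary}
\label{co:lower}
Let $n\to\infty$, with $\eps\le1$, $\delta=o(1)$ and $\rho\le\polylog(n)$. Every $(\rho,R)$-accurate protocol with an $(\eps,\delta)$-DP view satisfies the following.
\begin{enumerate}
\item[(a)] If $R\le\sqrt n$ and $n^2\le U\le2^{n^{0.9}}$, then $\bar m\ge1+\min\big\{1/2,\ R\log U/(\sqrt n\,\polylog(n))\big\}$.
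\item[(b)] If $\log U=n^{o(1)}$ and $\min(U,R\sqrt n)=n^{a+o(1)}$ for a non-integer constant $a>0$, then $\bar m\ge\lceil a\rceil-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $B$ be the largest power of two that is at most $\min\{U/4,\ R\sqrt n/(\rho\log n)\}$. In both cases $B\ge4$ and $\rho^2(\log U+\log^3B+B^2/R^2)=o(n)$.

In (a), we have $B\le n\le\sqrt U$. So $N\ge R\sqrt n\log U/\polylog(n)$, and Theorem~\ref{th:lower}(2) applies. In (b), we have $N\ge n^{a-o(1)}$. If $a<1$, apply Theorem~\ref{th:lower}(2). If $a>1$, apply Theorem~\ref{th:lower}(1) with $m=\lfloor a\rfloor$ and every fixed $\zeta$.
\end{proof}

For constant $\eps$ and $\delta=n^{-\Theta(1)}$, part (a) matches the overhead of Theorem~\ref{th:main} up to $\polylog(n)$ factors whenever $R\log U\le\sqrt n$. Part (b) matches Theorem~\ref{th:multi} with $m=\lceil a\rceil$. Taking $R=1$ in (a) shows that $1+o(1)$ messages cannot give error $\Max(D)\,\polylog(n)$ once $\log U$ exceeds $\sqrt n$ by a large enough polylogarithmic factor.

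\subsection{The Optimality Ratio}

The factor $\log\log U/\eps$ is necessary for $\delta=0$ \cite{dy}, and \cite{dlfsy} ask about $\delta>0$. The usual packing argument extends to all $\delta\le\eps/\log U$, which covers the settings of Table~\ref{tab:comparison}. We include it for completeness.

\begin{proposition}
Let $\delta\le\eps/\log U$ and $1\le\rho\le n/3$. Suppose that an $(\eps,\delta)$-DP mechanism, even in the central model, has error at most $\rho\Max(D)$ with probability at least $2/3$ on every $D$. Then $\rho\ge\ln(\frac29\log U)/(3\eps)$.
\end{proposition}

\begin{proof}
Let $k=\lceil2\rho\rceil\le3\rho$. For each $j\ge0$ with $4^j\le U$, let $D_j$ consist of $k$ copies of $4^j$ and $n-k$ zeros. On $D_j$, the output lies in $[k4^j/2,\,3k4^j/2]$ with probability at least $2/3$. These intervals are disjoint, and there are at least $\frac12\log U$ of them. So one of them has probability at most $2/\log U$ on the all-zero dataset. Applying the DP inequality $k$ times gives $2/3\le e^{k\eps}(2/\log U+\delta/\eps)\le3e^{3\rho\eps}/\log U$.
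\end{proof}

\section{Conclusion}

We have shown that one round and $1+o(1)$ messages per user are enough to shift the data as well as to clip it. For $\log U=n^{o(1)}$, the best error with $m+o(1)$ messages is governed by $w(D)+\Max(D)/n^{m-1/2}$, up to $n^{o(1)}$ factors in the second term.

Several questions remain. Our results are asymptotic: the factor $\Lambda^8$ in the lower-order term is large, and the whole overhead falls on a few helpers, so a practical version needs a cheaper gate. Our privacy proof is for the standard shuffle model, and we do not claim robustness against users who collude with the analyzer. Finally, Theorem~\ref{th:multi} divides the privacy budget among $m$ digits. For superpolynomial $U$, it would be interesting to achieve error $O(w(D)\log\log U/\eps)$ with $O(\log U/\log n)$ messages.

\end{document}
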